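# FedQueue in Its Own Queue: A Semicircle Law and a Sharp Safety Buffer for Queue-Aware Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Queue-aware federated learning (FL) sizes each job from a forecast of its queue delay, and its analysis treats that delay as an external signal. We ask what happens when the jobs themselves load the queue. In a first-come-first-served facility, the FedQueue budgeting rule and its moving-average predictor form an undamped oscillator, for every smoothing rate. We prove that the prediction error does not vanish as the background load becomes deterministic. With prompt reports it converges to a semicircle law whose radius is a fixed fraction of the round. When reports travel with the updates, we find the exact safety buffer that prevents late updates. With any smaller buffer, one late update makes lateness recur forever. Finally, a predictor that accounts for its own load brings the error back to the level of the background noise.

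## 1. Introduction

Cross-facility FL trains one model on several high-performance computing (HPC) systems, each behind a batch scheduler. FedQueue (Li et al., 2026) predicts each facility's wait by an exponentially weighted moving average (EWMA) with rate $\alpha$. It then requests a job that should end $\delta$ seconds before the round does. Its staleness guarantee assumes sub-Gaussian prediction errors of a given scale.

A large job, however, delays the work queued behind it, and that work delays the next job. A short forecast therefore produces a long job, which produces a long wait. This raises a question: **if the other users of a facility are almost perfectly predictable, are FedQueue's waits predictable too?**

The answer depends on the *gain* $g$, the backlog added by one second of requested job time. The linearized loop has determinant $1+\alpha(g-1)$. In the ordinary single-server queue $g=1$, so the loop has no damping and no choice of $\alpha$ supplies any. Arbitrarily small noise accumulates until the queue empties or the budget reaches zero.

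The main contributions are the following. **(1) A global threshold.** With prompt reports, errors are proportional to the noise for $g<1$ and persist for $g>1$. **(2) An exact limit law.** At $g=1$ the state spreads uniformly over an ellipse, so waits, budgets and errors follow semicircle laws. We also determine the transition window around $g=1$. **(3) A sharp safety buffer.** For FedQueue's own message timing, we find the critical buffer and the asymptotic time of the first late update. **(4) A repair.** A two-parameter predictor has noise-level error for every $g$, without knowing $g$.

## 2. Related Work

### 2.1 Queues with Feedback

Whitt (1990) and Boxma et al. (2021) study Lindley recursions with linear feedback from the current wait. Their state is one-dimensional and contains no forecast. Averaged queue information is known to cause oscillations in congestion control (Hollot et al., 2001) and in delay announcements. In the latter setting, Pender et al. (2017) locate Hopf bifurcations of deterministic fluid models, and Novitzky et al. (2019) approximate the resulting amplitudes. Forecasts that move their own targets are called performative (Perdomo et al., 2020).

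### 2.2 Piecewise-Linear Maps and Small Noise

Sushko and Gardini (2008) describe the invariant ellipses and polygons of deterministic piecewise-linear maps at a center bifurcation. Small-noise limits of stationary laws are invariant for the noiseless dynamics (see Chen et al., 2016). Our system has a continuum of invariant laws, and the task is to find which one the noise selects. We use the classical idea of averaging over a fast rotation (Freidlin and Wentzell, 2012).

### 2.3 Positioning

Oscillation from lagged feedback is familiar, and the determinant above is elementary. Our results concern the stochastic, nonlinear system far from equilibrium, with both saturations and with reporting delays that depend on the state. To our knowledge, the limit law and the sharp buffer are new. The repair adapts existing tools: self-tuning regulation (Åström and Wittenmark, 1973), the GLM-tron update (Kakade et al., 2011), and the potential argument of Cesa-Bianchi et al. (1996).

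## 3. Problem Formulation

### 3.1 Round Timeline and Queue Dynamics

FedQueue sets job lengths separately for each facility, so we study one facility. Rounds have length $T$. At time $rT$ the server holds a forecast $\hat q_r$ and submits a job of length

$$J_r=(T-\delta-\hat q_r)^+ . \tag{1}$$

The job waits $q_r$ and returns at time $rT+q_r+J_r$. It is **late** if $q_r+J_r>T$. A job of length zero is a probe that still measures the wait. The prediction error is $e_r=q_r-\hat q_r$.

Other users submit work $X_r=\rho T+n_r$ behind the federated job. Here $\rho$ is their mean load and $n_r$ is a disturbance. The wait follows the recursion of Lindley (1952):

$$q_{r+1}=(q_r+gJ_r+X_r-T)^+ . \tag{2}$$

For $g=1$ this is exactly a first-come-first-served partition that runs one job at a time. A gain $g<1$ models a job that occupies part of a partition. A gain $g>1$ models proportional overhead, or several federations with identical settings.

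### 3.2 Reporting

The EWMA is $\bar q_{r+1}=(1-\alpha)\bar q_r+\alpha q_r$, with $\bar q_0\ge0$. We consider both timings that appear in Li et al. (2026).

- **Prompt reporting:** $\hat q_r=\bar q_r$. This is the recursion in their Section 4.1.1.
- **Deferred reporting:** $\hat q_r=\bar q_{k(r)}$, where $k(r)$ counts the jobs among $0,\dots,r-1$ that have returned by time $rT$. As in their Algorithm 1, a wait is learned only when its update arrives. We use this model with $g=1$, where jobs return in order.

## 4. Load-Aware Prediction

Our repair keeps the budgeting rule and replaces the predictor. The server maintains an estimate $\theta_r$ of $\theta^*=(gT,\rho T)$. With $\omega_r=(J_r/T,\,1)$ and a step size $\beta\in(0,1)$, set

$$\hat q_{r+1}=\big(q_r-T+\langle\theta_r,\omega_r\rangle\big)^+,\qquad \theta_{r+1}=\theta_r+\beta\,e_{r+1}\,\omega_r . \tag{3}$$

The initial values $\theta_0$ and $\hat q_0\ge0$ are arbitrary.

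**Algorithm 1 (load-aware budgeting, round $r$).**
1. If some earlier job has not returned, call the round *blocked* and set $J_r=0$.
2. Otherwise $q_0,\dots,q_{r-1}$ are known. Advance (3) up to $\hat q_r$ and set $J_r$ by (1).

The algorithm needs no messages beyond those of FedQueue.

## 5. Theoretical Analysis

**Assumption 5.1 (Congested facility).** We have $\alpha,\rho\in(0,1)$ and $g,\delta>0$. With $b=(1-\rho)T/g$, the quantity $a=T-\delta-b$ is positive.

The noiseless equilibrium then has wait $a$, budget $b$ and zero prediction error.

**Assumption 5.2 (Bounded disturbances).** We have $|n_r|\le\frac12\min\{\rho,1-\rho\}T$. In probabilistic statements $n_r=\sigma\xi_r$, where $\sigma>0$ and the $\xi_r$ are independent copies of a fixed bounded variable with mean 0 and variance 1.

**Assumption 5.3 (Non-resonance).** The angle $\vartheta=\arccos(1-\alpha/2)$ is an irrational multiple of $\pi$.

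The first two assumptions hold throughout. The third is used only for Theorems 5.5 and 5.6. It holds for every rational $\alpha\in(0,1)$, since otherwise $2\cos\vartheta=2-\alpha$ would be a rational algebraic integer in $(1,2)$.

For $g\ge1/2$, define

$$d=1+\alpha(g-1),\qquad c=1-\frac{\alpha}{4g},\qquad V(x,y)=x^2-xy+\frac g\alpha y^2,\qquad v^*=c\min\Big\{\frac{a^2}{d},\frac{gb^2}{\alpha}\Big\}.$$

At $g=1$ we write $A=\min\{a,b/\sqrt\alpha\}$, so that $v^*=cA^2$, and we let $\mathcal E$ be the ellipse $\{V\le v^*\}$.

Under prompt reporting, $(q_r,\hat q_r)$ is a Feller chain that is eventually confined to a compact set (Lemma A.1). Hence stationary laws exist, and almost surely every limit point of a trajectory's empirical distribution is stationary (the argument of Breiman, 1960). Our statements hold for *all* stationary laws, so they describe long-run behavior from any initial state.

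### 5.1 Main Results

**Theorem 5.4 (Gain threshold).** *Assume prompt reporting.*

*(a) If $g<1$, every stationary law satisfies*

$$(2-\alpha)^2\,\mathbb E e^2+g^2\,\mathbb E(J-b)^2\le\frac{2\sigma^2}{\alpha(1-g)},\qquad \mathbb P(\text{late})\le\frac{2\sigma^2}{\alpha(1-g)\min\{\delta,(1-\rho)T\}^2}.$$

*(b) If $g>1$ and $\delta^2<v^*$, there is $\lambda>0$ such that, for all sufficiently small $\sigma$, every stationary law satisfies $\mathbb P(\text{late})\ge\mathbb P(e>\delta)\ge\lambda$.*

**Theorem 5.5 (Semicircle law).** *Assume prompt reporting and $g=1$. As $\sigma\to0$, any choice of stationary laws of $(q-a,\hat q-a)$ converges weakly to the uniform law on $\mathcal E$. In particular, $e$ and $q-a$ both converge in law to the density*

$$\frac{2}{\pi A^2}\sqrt{A^2-t^2},\qquad |t|\le A,$$

*and $J-b$ converges to the semicircle law of radius $\sqrt\alpha A$. With $u=\min\{1,\delta/A\}$,*

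$$\mathbb P(\text{late})\to\frac1\pi\Big(\arccos u-u\sqrt{1-u^2}\Big). \tag{4}$$

*More generally, let $\sigma\to0$ and $g\to1$ with $(g-1)/\sigma^2\to\kappa$. For finite $\kappa$, the limit has density proportional to $\exp(\alpha\kappa V)$ on $\mathcal E$. For $\kappa=+\infty$, it is supported on $\partial\mathcal E$, and $e$ has the arcsine law on $[-A,A]$.*

**Theorem 5.6 (Sharp safety buffer).** *Assume deferred reporting and $g=1$, and let*

$$\delta^*=T\min\Big\{\frac\rho2,\ \frac{1-\rho}{\sqrt\alpha}\Big\}.$$

*There are $\epsilon>0$ and $N_0$, depending only on $(T,\rho,\delta,\alpha)$, such that the following hold whenever $\sup_r|n_r|\le\epsilon$.*

*(a) If $\delta>\delta^*$ and $q_0=\hat q_0=a$, no update is ever late.*

*(b) If $\delta<\delta^*$ and $q_0,\hat q_0<2T$, every late update is followed by another within $N_0$ rounds.*

*(c) If $\delta<\delta^*$, $q_0=\hat q_0=a$ and $n_r=\sigma\xi_r$, the first late round $\tau$ satisfies $\sigma^2\,\mathbb E\tau\to(1-\alpha/4)\,\delta^2$ as $\sigma\to0$.*

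**Theorem 5.7 (Load-aware prediction).** *For every $g$ and every disturbance sequence, Algorithm 1 satisfies*

$$\sum_{r=1}^{R}e_r^2\le\frac1{(1-\beta)^2}\sum_{r=0}^{R-1}n_r^2+\frac{|\theta_0-\theta^*|^2}{\beta(1-\beta)} .$$

*If $n_r=\sigma\xi_r$, then almost surely the long-run fraction of rounds with a late job of positive length is at most $\sigma^2/((1-\beta)\delta)^2$. If also $g\le1$, the long-run average budget is at least $b-O(\sigma^2)$. No rule that keeps the queue bounded can average more than $b$.*

**Remark 5.8 (Comparison with the open-loop guarantee).** If errors were sub-Gaussian at the scale $\sigma$ of the background load, the proof of Lemma 5.4 in Li et al. (2026) would give $\exp(\Omega(\delta^2/\sigma^2))$ rounds without a late update. At $g=1$ and $\delta<\delta^*$, the expected number is only of order $\delta^2/\sigma^2$. Their lemma is not contradicted: the feedback makes its hypothesis fail at that scale.

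**Remark 5.9 (Lateness below the threshold).** Theorem 5.6(b) allows arbitrary small disturbances, so $(g-1)J_r$ can be absorbed into $n_r$. It therefore also holds for $g$ slightly below 1. There the equilibrium is locally stable, yet one late update makes lateness recur forever, even with no noise.

**Remark 5.10 (Effect on aggregation).** Suppose the facility has weight $p$ and all other facilities are always on time. Let $\phi$ be FedQueue's staleness decay, and let $S_r$ be the sum of $\phi$ over this facility's updates aggregated in round $r$. By concavity, its share of that round is

$$\frac{pS_r}{pS_r+1-p}\le p+p(1-p)(S_r-1).$$

A late fraction $\lambda$ thus lowers its average share to at most $p\,[1-(1-p)(1-\phi(1))\lambda]$. For $g=1$ and $\delta<\delta^*$, this deficit does not vanish with the noise.

The proofs are in Appendices A–E.

## 6. A Worked Example

Take the deployment values $\alpha=1/2$ and $\delta=T/20$ of Li et al. (2026), and a partition with $g=1$ and $\rho=1/2$. Then $a=A=0.45T$, and the oscillation has a period of about 8.7 rounds.

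With prompt reports and vanishing noise, waits range over $[0,0.9T]$. By (4), about **43% of updates are late**. With deferred reports, the critical buffer is $\delta^*=T/4$, five times the deployed value. Under Algorithm 1, the late fraction tends to zero with the original buffer.

## 7. Conclusion and Limitations

A predictor of queue delay can be the main source of its own error. In a first-come-first-served queue, FedQueue lies exactly at the stability threshold. We determined its limiting distribution and its critical buffer, and showed that a load-aware predictor removes the effect.

The model omits backfilling and priorities, and we report no experiments. The deployment of Li et al. used two nodes on each large machine, where $g$ is presumably small. Our negative results concern jobs that fill their partition. The formula (4) is proved for prompt reports only. For deferred reports we obtain the sharp threshold and a positive late frequency, but not its value. Resonant rates, including $\alpha=1$, remain open.

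## Appendix A. Preliminary Lemmas

Let $x=q-a$, $y=\bar q-a$ and $z=(x,y)\in\mathcal S:=[-a,\infty)^2$. In Appendices A–D, put $e=x-y$ and $f(y)=\min\{y,b\}$. Under prompt reporting $J=b-f(y)$, and the job is late exactly when $x-f(y)>\delta$. One round maps $z$ to $z'$, where

$$x'=\max\{x-gf(y)+n,\,-a\},\qquad y'=y+\alpha e. \tag{5}$$

Let $F$ be this map with $n=0$, and let $Mz=(x-gy,\ \alpha x+(1-\alpha)y)$ be its linear part. We call the operation $\max\{\cdot,-a\}$ *clipping*.

### A.1 Bounded Waits

**Lemma A.1.** *Assume prompt reporting, or deferred reporting with $g=1$. Then $q_r<2T$ for some $r$, and from that round on $q\le Q$. The constant $Q\ge 2T$ depends only on $\alpha$, $T$ and an upper bound on $g$.*

*Proof.* Each round raises $q$ by at most $gT$. Fix $j$ with $(1-\alpha)^j\le1/2$, and consider a run of consecutive rounds with $q\ge2T$. Once the first $j$ waits of the run are reported, $\hat q\ge T$ and $J=0$. From then on $q$ falls by at least $(1-\rho)T/2$ per round, so the run ends.

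If the run is entered from below $2T$, its first $j$ jobs wait at most $(2+gj)T$. They are all reported within $j+\lceil3+gj\rceil$ rounds of its start. This bounds the height of the run. ∎

Thus every stationary law of $(q,\bar q)$ is supported in $[0,Q]^2$. Trajectories with $q_0,\bar q_0<2T$ never leave this square.

### A.2 The Ellipse

**Lemma A.2.** *For $g\ge1/2$, we have $Fz=Mz$ whenever $V(z)\le v^*$. For every $z$,*

$$\min\{V(Fz),\,dv^*\}=d\min\{V(z),\,v^*\}. \tag{6}$$

*Proof.* Expanding gives $V(Mz)=dV(z)$. Completing squares gives $V\ge cx^2$ and $V\ge cgy^2/\alpha$. If $V(z)\le v^*$, these imply $|y|\le b$ and $|x-gy|\le a$, so $Fz=Mz$.

It remains to show that $Fz\ne Mz$ implies $V(Fz)\ge dv^*$. Write $z'=Fz$. If $x'=-a$, then $V(z')\ge ca^2\ge dv^*$. Otherwise $y>b$ and $x'=x-gb$. The second coordinate of $M^{-1}z'$ is then

$$\frac{y'-\alpha x'}{d}=\frac{(1-\alpha)y+\alpha gb}{d}\ge b .$$

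Hence $V(z')=dV(M^{-1}z')\ge dcgb^2/\alpha\ge dv^*$. ∎

At $g=1$, put $\|z\|=\sqrt{V(z)/c}$, so that $\mathcal E=\{\|z\|\le A\}$. The map $M$ preserves this Euclidean norm and has determinant 1 and trace $2-\alpha$. It is therefore a rotation by $\vartheta$. Below, "circle" and "rotation" refer to this norm. Inverting the matrix of $V$ gives

$$\max_{\|z\|=1}(\mu x+\nu y)=\sqrt{\mu^2+\alpha\mu\nu+\alpha\nu^2}. \tag{7}$$

In particular $x$, $e$ and $y$ have maxima $1$, $1$ and $\sqrt\alpha$ on the unit circle.

### A.3 An Energy Identity

The form $V$ can increase when the budget saturates, so we modify it. Let $\Phi(y)=\int_0^yf$, and define

$$W(z)=\Big(1-\frac\alpha2\Big)e^2+\frac g\alpha\big[\Phi(y)+\Phi(y+\alpha e)\big],\qquad m(z)=(2-\alpha)e-gf(y).$$

The function $W$ is convex. At $g=1$ it equals $V$ on $\mathcal E$.

**Lemma A.3.** *Let $g\le2$ and $z\in\mathcal S$. The step (5) satisfies*

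$$W(z')-W(z)=n(m+n)+\frac\alpha2(g-1)(m+n)^2-D,\qquad D\ge0. \tag{8}$$

*If $D=0$, then no clipping occurs, and either $y\le b$ or $m+n=0$.*

*Proof.* Let $\tilde z$ be the next state before clipping. Its error is $\tilde e=(1-\alpha)e-gf(y)+n$. Put $s=e+\tilde e=m+n$. Then

$$W(\tilde z)-W(z)=\Big(1-\frac\alpha2\Big)s(\tilde e-e)+\frac g\alpha\big[\Phi(y+\alpha s)-\Phi(y)\big].$$

Write $\Phi(y)=y^2/2-\Psi(y)$, where $\Psi(y)=((y-b)^+)^2/2$. The bracket equals $\alpha sf(y)+\alpha^2s^2/2-B$, where

$$B=\Psi(y+\alpha s)-\Psi(y)-\alpha s\Psi'(y)\ge0.$$

Moreover $B>0$ if $y>b$ and $s\neq0$. Substituting $gf(y)=n-(1-\alpha/2)(\tilde e-e)-\alpha s/2$ gives

$$W(\tilde z)-W(z)=ns+\frac\alpha2(g-1)s^2-\frac g\alpha B .$$

Clipping moves the state rightward through points $(t,y')$ with $t\le-a\le y'$. At such a point the error $\bar e=t-y'$ is nonpositive. Since $f(w)\le w$ and $g\le2$,

$$\partial_xW=(2-\alpha)\bar e+gf\big(t-(1-\alpha)\bar e\big)\le gt+\big(2-\alpha-g(1-\alpha)\big)\bar e\le-ga .$$

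So clipping strictly decreases $W$. Take $D=gB/\alpha+W(\tilde z)-W(z')$. ∎

**Lemma A.4.** *Let $g=1$ and let Assumption 5.3 hold. Every limit point of an $F$-orbit in $\mathcal S$ lies in $\mathcal E$. Every compactly supported $F$-invariant law on $\mathcal S$ is supported on $\mathcal E$ and is rotation invariant.*

*Proof.* By (8), $W\circ F\le W$. Suppose $W$ is constant along the orbit $(z_r)$ of $z$. Then $D=0$ at every step, so clipping never occurs.

If $y_r>b$, then $m(z_r)=0$, so $e_r=b/(2-\alpha)>0$. It follows that $y_{r+1}>b$, and in the same way $e_{r+1}>0$. This contradicts $e_r+e_{r+1}=m(z_r)=0$.

Hence $z_r=M^rz$, and the orbit stays in $\{x\ge-a,\ y\le b\}$. The orbit is dense in its circle, so (7) gives $\|z\|\le A$.

The function $W$ is constant along the orbit of any limit point, and along almost every orbit under an invariant law. This proves both claims about $\mathcal E$. Finally, a law invariant under an irrational rotation is invariant under all rotations. ∎

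### A.4 Small-Noise Limits

Let $\sigma_j\to0$ and $g_j\to g\ge1$, and let $\pi_j$ be stationary laws of (5). Quantities with subscript $j$ are evaluated at $g_j$. By Lemma A.1 we may pass to a subsequence along which $\pi_j$ converges weakly to a law $\pi$. By continuity of (5), $\pi$ is $F$-invariant.

Call a smooth function $h$ on $[0,\infty)$ *admissible* if it is constant on $[v_0,\infty)$ for some $v_0<v^*$.

**Lemma A.5.** *For admissible $h$ and $H=h\circ V$,*

$$\lim_j\ \sigma_j^{-2}\int\big[h(d_jV_j)-h(V_j)\big]\,d\pi_j=-\frac12\int\partial_{xx}H\,d\pi. \tag{9}$$

*If $g_j\ge1$ for all large $j$ and $\pi(0<V<v^*)=0$, then $\pi(\{0\})=0$.*

*Proof.* Let $H_j=h\circ V_j$. For large $j$ we have $v_0<d_jv_j^*\le c_ja_j^2$. So $H_j$ is constant on a neighborhood of the half-plane $x\le-a_j$, and clipping changes neither $H_j$ nor its derivatives. Taylor's theorem gives, uniformly in $z$,

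$$\mathbb E[H_j(z')\mid z]=H_j(F_jz)+\tfrac12\sigma_j^2\,(\partial_{xx}H_j)(F_jz)+O(\sigma_j^3).$$

By (6), $H_j(F_jz)=h(d_jV_j(z))$. Integrate against $\pi_j$, divide by $\sigma_j^2$, and use the $F$-invariance of $\pi$. This gives (9).

For the last claim, take $h$ nondecreasing with $h(v)=v$ near 0. The left side of (9) is nonnegative, and the right side is $-\pi(\{0\})$. ∎

## Appendix B. Proof of Theorem 5.4

**(a)** Stationary expectations in (8) give $\frac\alpha2(1-g)\,\mathbb E m^2\le\sigma^2$. Convexity gives $\Phi(y')\ge\Phi(y)+\alpha ef(y)$, so $\mathbb E[ef(y)]\le0$ by stationarity. Therefore

$$\mathbb E m^2\ge(2-\alpha)^2\,\mathbb E e^2+g^2\,\mathbb E f(y)^2 .$$

Since $J-b=-f(y)$, this proves the first bound. A late job has $e>\delta$ or $gf(y)=gb=(1-\rho)T$. Markov's inequality gives the second bound.

**(b)** By (1), $e>\delta$ implies lateness. The event $\{e>\delta\}$ is open, so it suffices to prove $\pi(e>\delta)>0$ for every limit $\pi$ from Appendix A.4 with $g_j=g$.

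Let $U=\min\{V,v^*\}$. Since $d>1$, (6) gives $U\circ F=\min\{dU,v^*\}\ge U$, with strict inequality when $0<U<v^*$. Invariance forces $\pi(0<V<v^*)=0$, and Lemma A.5 gives $\pi(\{0\})=0$. Applying (6) once more, $V\ge dv^*$ almost surely.

We claim that $\pi(y<0\le y')>0$. Suppose not. Since $y$ and $y'$ have the same law, the event $\{y<0\}$ is then invariant up to a null set. On this event $x'>x$, so it is null by invariance of $\pi$.

Thus $y\ge0$ and $x'\le x$ almost surely, which forces $x'=x$. Then $e'=(1-\alpha)e$, so $e=0$ almost surely. Now $x=y\ge0$, and $x'=x$ gives $z=0$. This contradicts $\pi(\{0\})=0$ and proves the claim.

On $\{y<0\le y'\}$ we have $e>0$ and $-\alpha e\le y\le0$. For fixed $e$, the expression $V=e^2+ey+gy^2/\alpha$ is convex in $y$, with values $de^2$ and $e^2$ at these two endpoints. Hence $de^2\ge V\ge dv^*$, and $e\ge\sqrt{v^*}>\delta$. ∎

## Appendix C. Proof of Theorem 5.5

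Let $\pi$ be any limit from Appendix A.4 with $g=1$ and $(g_j-1)/\sigma_j^2\to\kappa$. By Lemma A.4, it is a rotation-invariant law on $\mathcal E$. It remains to identify the law $\zeta$ of $V$ on $[0,v^*]$. We first take $\kappa$ finite.

### C.1 The Interior

We have $\frac12\partial_{xx}H=h'(V)+\frac12(2x-y)^2h''(V)$. Since $V=(x-y/2)^2+cy^2/\alpha$, the average of $(2x-y)^2$ over the circle $V=v$ is $2v$. So (9) becomes

$$\int\big[(vh'(v))'+\alpha\kappa\,vh'(v)\big]\,\zeta(dv)=0 .$$

Let $\psi$ be smooth on $[0,\infty)$, with compact support in $[0,v^*)$ and integral zero. It need not vanish at 0. The choice

$$h'(v)=\frac{\exp(-\alpha\kappa v)}{v}\int_0^v\psi$$

is admissible and gives $\int\psi(v)\exp(-\alpha\kappa v)\,\zeta(dv)=0$. Hence on $[0,v^*)$, the measure $\zeta$ is a multiple of $\exp(\alpha\kappa v)\,dv$.

### C.2 No Mass on the Boundary

The noiseless map never moves an outside point into the interior of $\mathcal E$, so mass could in principle collect on $\partial\mathcal E$. We exclude this by an estimate in the style of Tanaka's formula.

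Write (8) as $W_j(z')=W_j(z)+Y-D$. On the compact set of Lemma A.1, for a constant $C$,

$$|Y|\le C\sigma_j,\qquad |\mathbb E[Y\mid z]|\le C\sigma_j^2,\qquad \mathbb E[Y^2\mid z]=\sigma_j^2m_j(z)^2+O(\sigma_j^3).$$

Stationarity gives $\mathbb ED=\mathbb EY\le C\sigma_j^2$.

Let $\chi$ be smooth and convex with $0\le\chi'\le1$. Then $\chi(W_j(z'))\ge\chi(W_j(z)+Y)-D$. Taking stationary expectations and expanding,

$$0\ge-2C\sigma_j^2+\tfrac12\sigma_j^2\int\chi''(W_j)\,m_j^2\,d\pi_j-O_\chi(\sigma_j^3).$$

Hence $\int\chi''(W)\,m^2\,d\pi\le4C$, where $C$ does not depend on $\chi$.

We can make $\chi''(v^*)$ arbitrarily large, so $\int_{\partial\mathcal E}m^2\,d\pi=0$. On $\mathcal E$ the function $m$ is a nonzero linear form. Rotation invariance now gives $\pi(\partial\mathcal E)=0$.

### C.3 Identification of the Limit

Area is proportional to $dv$ times the angular measure. So $\pi$ has density proportional to $\exp(\alpha\kappa V)$ on $\mathcal E$. All subsequential limits agree, which proves convergence.

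For $\kappa=0$ the law is uniform. A linear projection of a uniform disk is a semicircle law, and (7) gives the stated radii. On $\mathcal E$, lateness means $e>\delta$, and the boundary of this event is null. Integrating the semicircle density over $t>\delta$ gives (4).

If $\kappa=+\infty$, multiply the sequence in (9) by $\sigma_j^2/(d_j-1)$, which tends to 0. This gives $\int Vh'(V)\,d\pi=0$ for all admissible $h$, so $\pi(0<V<v^*)=0$. Lemma A.5 excludes an atom at 0. Thus $\pi$ is uniform in angle on $\partial\mathcal E$, and its linear projections are arcsine laws. ∎

## Appendix D. Proof of Theorem 5.6

Here $a=\rho T-\delta$ and $b=(1-\rho)T$, so $\delta-\delta^*$ has the same sign as $\delta-A$. Put $u_r=x_r-f(y_{k(r)})$. Job $r$ is late exactly when $u_r>\delta$, and

$$x_{r+1}=\max\{u_r+n_r,\,-a\},\qquad y_{r+1}=(1-\alpha)y_r+\alpha x_r .$$

Call round $r$ *current* if $k(r)=r$. Round 0 is current, and round $r+1$ is current exactly when job $r$ is on time. Current rounds follow (5).

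### D.1 A Large Buffer Prevents Lateness

Let $\delta>A$. The function $W$ is convex, vanishes at 0, and equals $v^*$ on $\partial\mathcal E$. Hence $\{W\le tv^*\}\subseteq t\mathcal E$ for $t\ge1$. On $\mathcal E$ we have $x-f(y)\le A$. We can therefore choose $v^*<w_1<w_2<w_3$ such that $x-f(y)<\delta$ on $\{W\le w_3\}$.

The set $\mathcal K=\mathcal S\cap\{W\le w_2\}$ is compact. The relatively open sets $\{z\in\mathcal K:W(F^iz)<w_1\}$ increase with $i$, and they cover $\mathcal K$ by Lemma A.4. So one of them, with index $N\ge1$, equals $\mathcal K$.

Noiseless orbits from $\mathcal K$ remain in $\mathcal K$. By uniform continuity, for small $\epsilon$ every disturbed orbit of (5) from $\mathcal K$ stays in $\{W\le w_3\}$ for $N$ steps and is then back in $\mathcal K$. Induction from $z_0=0$ shows that all rounds are current and no job is late. This proves (a).

### D.2 A Large Amplitude Forces Lateness

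**Lemma D.1.** *Let $\delta<t<A$ and $q_0,\hat q_0<2T$. There are $N(t)$ and $\epsilon(t)>0$, independent of the initial state, with the following property. If $\sup_i|n_i|\le\epsilon(t)$, round $r$ is current and $\|z_r\|\ge t$, then one of the jobs $r,\dots,r+N(t)$ is late.*

*Proof.* Suppose not. For each $j$ there is then a current state of norm at least $t$ that is followed by $j$ on-time jobs, under disturbances of size at most $1/j$. These states are bounded by Lemma A.1. A limit point $z$ has $\|z\|\ge t$, and its whole $F$-orbit satisfies $x-f(y)\le\delta$.

By (6), this orbit keeps norm at least $t$. By Lemma A.4, it has a limit point in $\mathcal E$. Its limit set is closed and invariant, so it contains a full circle in $\mathcal E$ of radius at least $t$. On that circle $x-f(y)=e$ reaches a value of at least $t>\delta$, a contradiction. ∎

### D.3 Lateness Forces a Large Amplitude

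Define $\Gamma=\big(\alpha+\alpha(1-\alpha)^2+(1-\alpha)^4\big)^{-1/2}$. Since $\alpha+\alpha(1-\alpha)+(1-\alpha)^2=1$, we have $\Gamma>1$.

**Lemma D.2.** *If job $r-1$ is late and job $r$ is on time, then $\|z_{r+1}\|\ge\Gamma(\delta-2\epsilon)$.*

*Proof.* Let $s=k(r)\le r-1$. Jobs $s,\dots,r-1$ have not returned by time $rT$, so they are late. Hence $x_{s+1},\dots,x_r\ge\delta-\epsilon$. Since job $r$ is on time, $f(y_s)=x_r-u_r\ge-\epsilon$.

We also have $x_s\ge\delta-\epsilon$. This is immediate if job $s-1$ was late. Otherwise round $s$ is current, and $x_s=u_s+f(y_s)>\delta-\epsilon$.

Put $\mu=(1-\alpha)^{r+1-s}\le(1-\alpha)^2$. The two recursions give

$$y_{r+1}\ge\mu y_s+(1-\mu)(\delta-\epsilon),\qquad x_{r+1}\ge x_r-f(y_s)-\epsilon\ge\delta-2\epsilon-y_s .$$

Thus $\mu x_{r+1}+y_{r+1}\ge\delta-2\epsilon$. By (7), the left side is at most $\|z_{r+1}\|/\Gamma$. ∎

To prove (b), fix $t$ with $\delta<t<\min\{\Gamma\delta,A\}$. Take $\epsilon\le\epsilon(t)$ such that $\Gamma(\delta-2\epsilon)\ge t$. If job $r-1$ is late, then either job $r$ is late, or round $r+1$ is current with $\|z_{r+1}\|\ge t$. Lemma D.1 gives the claim with $N_0=N(t)+2$.

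### D.4 The First Late Update

For $\delta\le t<A$, let $\tau_t$ be the first round in which the job is late or $\|z_r\|\ge t$. For small $\sigma$ and $r<\tau_t$, we have $z_{r+1}=Mz_r+(\sigma\xi_r,0)$. So $V(z_r)-\sigma^2r$, stopped at $\tau_t$, is a martingale. The stopped state is bounded, and optional stopping gives

$$\sigma^2\,\mathbb E\tau_t=c\,\mathbb E\|z_{\tau_t}\|^2\le c\,(t+O(\sigma))^2 .$$

A current round with $\|z\|<\delta$ has an on-time job. Therefore $\|z_{\tau_\delta}\|\ge\delta$. Since $\tau\ge\tau_\delta$, we obtain $\sigma^2\,\mathbb E\tau\ge c\delta^2$.

For $t>\delta$ and small $\sigma$, Lemma D.1 gives $\tau\le\tau_t+N(t)$. Hence $\limsup_{\sigma\to0}\sigma^2\,\mathbb E\tau\le ct^2$. Letting $t\downarrow\delta$ proves (c), since $c=1-\alpha/4$. ∎

## Appendix E. Proof of Theorem 5.7

### E.1 Prediction Error

Write $e=e_{r+1}$ and $w=\langle\theta^*-\theta_r,\omega_r\rangle$. By (2) and (3), $q_{r+1}$ and $\hat q_{r+1}$ are the positive parts of two numbers that differ by $w+n_r$. The positive part is nondecreasing and 1-Lipschitz, so $e^2\le e(w+n_r)$. Using $|\omega_r|^2\le2$ and Young's inequality,

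$$|\theta_{r+1}-\theta^*|^2-|\theta_r-\theta^*|^2\le-2\beta ew+2\beta^2e^2\le-2\beta\big[(1-\beta)e^2-en_r\big]\le-\beta\Big[(1-\beta)e^2-\frac{n_r^2}{1-\beta}\Big].$$

Summing over $r$ proves the first claim. A late job of positive length has $e_r>\delta$. The bound on the late fraction then follows from the strong law of large numbers for $n_r^2$.

### E.2 Average Budget

Let $\ell_r=(T-q_r-gJ_r-X_r)^+\le T$ be the idle time in round $r$. Summing (2) gives

$$g\sum_{r<R}J_r=Rgb-\sum_{r<R}n_r-\sum_{r<R}\ell_r+q_R-q_0 . \tag{10}$$

So no rule with a bounded queue averages more than $b$. Now let $g\le1$. We bound the idle time of Algorithm 1.

In an unblocked round, $\hat q_r+gJ_r\ge g(T-\delta)$. Therefore

$$\ell_r\le(-ga-e_r-n_r)^+\le\frac{(e_r+n_r)^2}{4ga}.$$

Next consider blocked rounds. If $\ell_r>0$, then $q_{r+1}=0$. Start times are nondecreasing, so all jobs up to $r+1$ start by time $(r+1)T$ and return by time $(r+2)T$. Round $r+2$ is then unblocked. Each maximal run of blocked rounds therefore has total idle time at most $2T$.

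Each such run follows an unblocked round $s$ whose job is late. If $s\ge1$, job $s-1$ was on time, so $q_s\le X_{s-1}<T$. Lateness then forces $J_s>0$ and $e_s>\delta$. The number of runs that begin before round $R$ is thus at most $1+\sum_{s=1}^{R}e_s^2/\delta^2$.

By Appendix E.1, the long-run average idle time is almost surely $O(\sigma^2)$. Equation (10) and $q_R\ge0$ complete the proof. ∎
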